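\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\sloppy

\title{Feedback for Secrecy over General Graphs: Worst-Case Capacity and a Superpolynomial Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts a message to $r$ receivers over a graph with unit capacity edges, while a passive adversary observes any $k$ relay nodes. Each receiver has $h>k$ disjoint paths from the source and may forward data. We show that every such bidirected graph has secrecy capacity at least $h-2k+2k/r$ if $h\geq 2k$, and at least $2(h-k)/r$ otherwise. For all $h,k,r$, some graph meets this bound with equality. Without feedback, the capacity of an acyclic graph can be $O(he^{-k/(2\sqrt h)})$, even with nonlinear codes and randomized relays. Feedback can therefore raise the rate by a factor superpolynomial in $h$. We also find the secrecy capacity of every connected undirected graph against one tapped edge. It is the multicast capacity minus one, with or without a free public channel.
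\end{abstract}

\section{Introduction}
Suppose that a source has $h$ disjoint paths to each of its $r$ receivers, and wants to send them one message that stays hidden from any $k$ relays. Against $k$ tapped edges of an acyclic graph, rate $h-k$ is always achievable \cite{CY}. Tapped nodes are harder to handle, because a coding node sees all of its inputs. Mishra, Fragouli, Prabhakaran and Diggavi \cite{MFPD} observed that feedback helps here. For canonical combination networks with one tapped node, they bounded the rate without feedback by $(h-1)^2/h$ and achieved $h-1$ with backward edges. This paper asks what feedback guarantees over an arbitrary graph, and how much can be lost without it.

Most general results concern graphs without feedback. When relays can generate keys, finding the capacity is as hard as the multiple unicast problem, even with one tapped edge \cite{HHLK}. For one tapped node, the networks with positive rate are characterized in \cite{LE}. Building on \cite{SRR}, Sayyari and Langberg \cite{SL} obtain key rate $h-k$ in acyclic graphs where \emph{every node} has $h$ disjoint paths from the source. If only the receivers have these paths, their rates depend on further properties of the graph. For undirected graphs with no tapped edges, the multicast capacity equals the secret key capacity with public discussion \cite{Chan}. With tapped edges, one-shot versions of the two problems are compared in \cite{Ando}.

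We prove three results. First, the smallest secrecy capacity of a bidirected graph with parameters $h>k\geq1$ and $r$ is exactly
\begin{equation}\label{eq:main}
\max\Big\{h-2k+\frac{2k}{r},\ \frac{2(h-k)}{r}\Big\}.
\end{equation}
We give the corresponding formula for undirected graphs, which is exact except in one parity case. While $k+1$ paths suffice for a single receiver \cite{DDWY}, it follows that $2k+1$ are necessary and sufficient to guarantee a rate that does not vanish as $r$ grows.

Second, acyclic graphs admit no comparable guarantee. For $h=3k$ there is one whose secrecy capacity is $e^{-\Omega(\sqrt k)}$. Ignoring the directions of its edges raises the capacity to at least $k/2$ without changing any receiver's mincut.

Third, against one tapped edge, the secrecy capacity of every connected undirected graph with unit capacity edges is its multicast capacity minus one. Public discussion, which helps over noisy channels \cite{Maurer}, gives no gain in this case.

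The schemes use a graph reduction of Hind and Oellermann \cite{HO,CK}. The closest combinatorial work is the orientation theorem of Kir\'aly and Lau \cite{KL}. Together with this reduction and \cite{CY}, it would already yield rate $\lfloor h/2\rfloor-k$ in undirected graphs. Our outer bound with public discussion adds a wiretap term to the fractional partition bound of Csisz\'ar and Narayan \cite{CN}, and uses a monotonicity argument in the manner of \cite{GA}.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:examples} presents the main effects in small examples. Section~\ref{sec:dag} treats acyclic graphs and Section~\ref{sec:feedback} treats graphs with feedback. The lemmas behind the schemes are proved in the Appendix.

\section{Notation and setup}\label{sec:setup}
A network is a finite graph $\G=(\V,\mathcal E)$ with unit capacity edges. Parallel edges are allowed. The source $S$ and the $r\geq1$ receivers form the set $\T$ of \emph{terminals}, and all other nodes are \emph{relays}. The source holds a message $\W$. Each node $v$ has finite private randomness $Q_v$, and all these variables are independent. A protocol is a finite sequence of transmissions with a schedule fixed in advance. Each transmission is a symbol of a finite field $\mathbb F$, computed from what its sender knows. Entropies are measured in symbols.

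\noindent$\bullet$ \textit{Rounds}: In an $N$-round protocol, each edge carries at most $N$ symbols.\footnote{Pipelining independent copies gives, at asymptotically the same rate, a protocol that uses each edge at most once per round as in \cite{MFPD}. Grouping symbols lets us work over any extension of $\mathbb F$.}\\
$\bullet$ \textit{Decodability}: Each receiver recovers $\W$ without error.\\
$\bullet$ \textit{Secrecy}: $\W$ is independent of what the adversary sees, for every allowed choice of taps.\\
$\bullet$ \textit{Secrecy capacity}: The supremum of $H(\W)/N$ over protocols meeting these constraints.

A \emph{$k$-node} adversary sees everything known to at most $k$ relays. A \emph{$k$-edge} adversary sees the traffic on at most $k$ edges, in both directions. Throughout, $k\geq1$.

An \emph{undirected} edge shares its $N$ symbols between the two directions. A \emph{bidirected} edge carries $N$ symbols in each direction. We write $C_u$ and $C_b$ for the secrecy capacities of these two versions of a graph. We write $C_p$ for the undirected version with an additional free public channel, heard by all nodes and by the adversary. By definition,
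\begin{equation}\label{eq:compare}
C_b\leq 2C_u\leq 2C_p .
\end{equation}

Paths are \emph{disjoint} if they share no edge and no relay. A graph is \emph{$h$-connected} if each receiver has $h$ disjoint paths from $S$. In the graphs built for our outer bounds against node adversaries, these paths share no internal node at all.

\paragraph*{Known results used} Suppose that the source of an acyclic graph has mincut at least $n$ to each sink. Over a large enough field, a linear code delivers $n$ symbols to all sinks \cite{LYC}. For $z\leq n$, it can deliver $n-z$ symbols hidden from any $z$ edges \cite{CY}. Next, suppose that every two terminals of an undirected graph are joined by $h$ disjoint paths. For any edge between two relays, either deleting it or contracting it preserves this property \cite{HO}, \cite[Thm.~1.3]{CK}.

\section{Illustrating examples}\label{sec:examples}
\paragraph*{A coding relay} A relay that adds $d$ symbols forwards one symbol but sees $d$. If it sees only a small part of each input, its output is of little use to a receiver that already holds $d-1$ of the inputs. The same tension arises in the secure repair of storage systems \cite{PRR}.

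\paragraph*{A tree with two speakers} Take a bidirected tree whose leaves are terminals. Two leaves, the \emph{speakers}, hold symbols $a$ and $b$. Across each edge, in each direction, send the sum of the speakers' symbols on the sender's side, or nothing if there is no speaker on that side. An internal node obtains this value by adding what its other neighbors sent to it. Every leaf learns $a+b$, and every internal node sees only functions of $(a,b)$, whatever its degree. With a single speaker, each edge is used in one direction only.

\paragraph*{A chain of receivers} Suppose that the receivers $t_1,\ldots,t_r$ of a bidirected graph each have degree $h$, and that $t_i$ and $t_{i+1}$ are joined by at least $k$ edges for each $i<r$. Consider a protocol secure against a $k$-edge adversary. Let $Z_i$ be the traffic on $k$ fixed edges between $t_i$ and $t_{i+1}$. Let $V_i$ consist of $Q_{t_i}$ and everything $t_i$ receives.

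Expand $H(V_i)$ by the chain rule in time order. When $t_i$ receives a symbol of $Z_j$, it already knows all earlier symbols of $Z_j$. So the symbols of $Z_j$ contribute at most $H(Z_j)$ in total at their two ends. Every other received symbol contributes at most one. Hence
\begin{align*}
\sum_i H(V_i)\leq{}&\sum_i H(Q_{t_i})+\sum_{j<r}H(Z_j)\\
&+N\big(rh-2k(r-1)\big).
\end{align*}
On the other hand,
\begin{align*}
&\sum_i H(V_i)\\
&\stackrel{(a)}= rH(\W)+H(V_{1:r}|\W)+\sum_{j<r}I(V_{j+1};V_{1:j}|\W)\\
&\stackrel{(b)}\geq rH(\W)+\sum_i H(Q_{t_i})+\sum_{j<r}H(Z_j|\W).
\end{align*}
Here (a) uses decodability. Step (b) holds because the $Q_{t_i}$ and $\W$ are independent, and each of $V_j$ and $V_{j+1}$ determines $Z_j$. Secrecy gives $H(Z_j|\W)=H(Z_j)$, so
\begin{equation}\label{eq:chain}
H(\W)/N\leq h-2k+2k/r .
\end{equation}

\paragraph*{\bf Intuition} Without feedback, coding must take place at relays, and the loss in the first example can be compounded. With feedback, most of the coding can move to the receivers, which are entitled to the message. Relays are then needed only for trees with two speakers, so a tap costs at most two symbols per round. The last example shows why this cost can be necessary.

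\section{Directed acyclic graphs with $k$-node adversary}\label{sec:dag}
The following outer bound covers all protocols, including those in which relays generate and cancel keys.

\begin{theorem}\label{thm:dag}
For all $h\geq2$, $k\geq1$ and $\epsilon>0$, there is an $h$-connected directed acyclic graph whose secrecy capacity against a $k$-node adversary is at most
\begin{equation}\label{eq:dag}
\min\Big\{\frac{4h}{k+4},\ h\,e^{-k/(2\sqrt h)}\Big\}+\epsilon .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We find a part of a deep network where old information is preserved but new relay keys can be made to disappear. There, each tap reveals a fixed fraction of the old information that is still hidden.

\textit{The network:} Level $1$ has $h$ relays, each with one edge from $S$. For every nonempty set of at most $h$ relays in levels below $L$, level $L$ has a relay with one edge from each member of the set. Thus every such parent set occurs infinitely often.

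A \emph{stage} is a set of $h$ relays of indegree one, none a descendant of another, that are the ends of $h$ disjoint paths from $S$. Each stage feeds its own receiver, with one edge from each member. Let $\G_L$ consist of $S$, the first $L$ levels, and the receivers of the stages contained in them. This graph is $h$-connected.

Suppose that every $\G_L$ has a protocol of rate at least $R>0$. It suffices to show that $R$ is at most the minimum in (\ref{eq:dag}).

Let $X_v$ denote all symbols entering $v$, and let $X_U=(X_v)_{v\in U}$. Divide entropies by the number of rounds. Each edge then has entropy at most $1$, and $\W$ has entropy at most $h$. By a diagonal argument, there is a subsequence of $L$ along which the joint entropy of every finite collection of these variables converges. From now on, $H$ and $I$ denote the limits. They obey every linear entropy relation that holds for all large $L$. In particular, $H(\W)\geq R$, and $I(\W;X_A)=0$ for every set $A$ of at most $k$ relays.

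\textit{Markov chains:} For a stage $U$, let $K(U)$ be the set of relays $v$ such that every path from $S$ to $v$ meets $U$. A node is \emph{downstream} of $U$ if it is a member of $U$ or a descendant of one. Symbols sent from $K(U)$ are functions of $X_U$ and the randomness of $K(U)$. This randomness affects only symbols sent by downstream nodes, and $X_U$ contains no such symbol. Therefore:

\smallskip\noindent
(M) Given $X_U$, the symbols sent from $K(U)$ are independent of the collection consisting of $\W$ and the symbols sent by nodes not downstream of $U$.
\smallskip

With decodability, (M) gives $H(\W|X_U)=0$ for every stage. For stages $U$ and $U'$, write $U\prec U'$ if $U'\subseteq K(U)\setminus U$. This relation is transitive. If $U\prec U'\prec U''$, then $X_U\to X_{U'}\to X_{U''}$ is a Markov chain. A \emph{copy} of $U$ consists of one child of indegree one of each member of $U$. Every copy is a stage $U'\succ U$.

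\textit{Removing relay keys:} Define
\[
m(U)=\inf_{U'\succ U}I(X_U;X_{U'})\in[0,h].
\]
Fix $\delta>0$. Choose a stage $U_0$ with $m(U_0)\geq\sup m-\delta$, and put $\Theta=X_{U_0}$. Choose $U=\{u_1,\ldots,u_h\}\succ U_0$ with $M:=I(\Theta;X_U)\leq m(U_0)+\delta$. Then
\begin{equation}\label{eq:keep}
I(\Theta;X_{U'})\geq M-\delta\quad\text{for all }U'\succ U .
\end{equation}
Moreover, each $U'\succ U$ has some $U''\succ U'$ with $I(X_{U'};X_{U''})\leq m(U_0)+2\delta$. Subtracting $I(\Theta;X_{U''})\geq m(U_0)$ and using the Markov chain gives
\begin{equation}\label{eq:forget}
I(X_{U'};X_{U''}|\Theta)\leq2\delta .
\end{equation}

Take $kh$ disjoint copies $U_{j,i}$ of $U$, for $1\leq j\leq k$ and $1\leq i\leq h$. No node of $K(U_{j,i})$ is downstream of another copy, since a path meeting two copies would meet $U$ twice. For each copy, choose $U''_{j,i}\succ U_{j,i}$ as in (\ref{eq:forget}). The $h$ disjoint paths from $S$ to $U''_{j,i}$ pass through one node of $U_{j,i}$ each. Let $x_{j,i}$ be the end of the path through the child of $u_i$. For fixed $j$, the segments from $u_i$ to $x_{j,i}$ are disjoint. Joining them to the paths from $S$ to $U$ gives disjoint paths to $x_{j,1},\ldots,x_{j,h}$.

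Let $E$ be the traffic on some edges at $x_{j,i}$. Let $O$ be the traffic on some edges whose senders are not downstream of $U_{j,i}$. Applying (M) to $U_{j,i}$ and then to $U''_{j,i}$ gives
\begin{align*}
I(E;O|\Theta)&\leq I(E;X_{U_{j,i}}|\Theta)\\
&\leq I(X_{U''_{j,i}};X_{U_{j,i}}|\Theta)\leq2\delta .
\end{align*}
Hence, for any subcollection $O'$ of $O$,
\begin{equation}\label{eq:drop}
I(\Theta;E|O)\leq I(\Theta,O;E|O')\leq I(\Theta;E|O')+2\delta .
\end{equation}

\textit{Choosing the $j$th tap:} Fix $j$, and write $x_i=x_{j,i}$ and $X_i=X_{x_i}$. For each nonempty $P\subseteq\{1,\ldots,h\}$, choose a relay $a_P$ with parents $\{x_i:i\in P\}$. Let $Y_{i,P}$ be the traffic from $x_i$ to $a_P$. Let $Z$ be the inputs of the first $j-1$ tapped relays. Among the $x_i$ and the $a_P$, tap a relay $v$ that maximizes $I(\Theta;X_v|Z)$, and call the maximum $\Delta$.

The symbols of $Z$ are sent from sets $K(U_{j',i'})$ with $j'<j$, so they may be included in $O$ in (\ref{eq:drop}). Put
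\[
D_{j-1}=M-I(\Theta;Z)=I(\Theta;X_U|Z),
\]
where the second equality uses (M). After this tap the same quantity is $D_j=D_{j-1}-\Delta$. We have $D_0\leq h$. Since each of $\Theta$ and $X_U$ determines $\W$, secrecy gives $D_k\geq R$.

Let $0\leq c<h$ and let $C\subseteq\{1,\ldots,h\}$ have size $c$. Write $C+i$ for $C\cup\{i\}$. Take a child of indegree one of each $x_i$ with $i\in C$, and of each $a_{C+i}$ with $i\notin C$. These children form a stage $U_C\succ U$. We have
\begin{align}
D_{j-1}-\delta&\stackrel{(a)}\leq I(\Theta;X_{U_C}|Z)\nonumber\\
&\stackrel{(b)}\leq I\big(\Theta;X_C,(Y_{i,C+i})_{i\notin C}\,\big|\,Z\big)\nonumber\\
&\stackrel{(c)}\leq c\min\{1,\Delta\}+2h\delta\nonumber\\
&\qquad+\sum_{i\notin C}I(\Theta;Y_{i,C+i}|X_C,Z).\label{eq:receiver}
\end{align}
Step (a) is (\ref{eq:keep}). For (b), $X_{U_C}$ is computed from $X_C$, the $Y_{i,C+i}$, and the randomness of the parents of $U_C$. That randomness is independent of all the variables in the second line taken together. Step (c) uses the chain rule, (\ref{eq:drop}) and $H(X_C)\leq c$.

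Now let $|P|=c+1$. Then
\begin{align}
&\sum_{i\in P}I(\Theta;Y_{i,P}|X_{P\setminus\{i\}},Z)\nonumber\\
&\leq\sum_{i\in P}\Big[I\big(\Theta;Y_{i,P}\,\big|\,(Y_{l,P})_{l\in P,\,l<i},Z\big)+2\delta\Big]\nonumber\\
&\leq\Delta+2(c+1)\delta .\label{eq:tap}
\end{align}
For the first inequality, add the earlier $Y_{l,P}$ to the conditioning. This changes nothing, as they are generated from $X_{P\setminus\{i\}}$ with independent randomness. Then remove $X_{P\setminus\{i\}}$ by (\ref{eq:drop}). The second inequality is the chain rule for the input of $a_P$.

\textit{Combining the constraints:} Average (\ref{eq:receiver}) over $C$. The pairs $(C,i)$ with $i\notin C$ correspond bijectively to the pairs $(P,i)$ with $i\in P$. So (\ref{eq:tap}) yields
\[
D_{j-1}\leq c\min\{1,\Delta\}+\frac{h\Delta}{c+1}+5h\delta .
\]
Let $\delta\to0$ along a sequence on which every $D_j$ converges, say to $d_j$. Then $h\geq d_0\geq\cdots\geq d_k\geq R$. The choices $c=\lfloor\sqrt h\rfloor$ and $c=\lfloor d_{j-1}/2\rfloor$ give, respectively,
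\[
d_{j-1}-d_j\geq\frac{d_{j-1}}{2\sqrt h},\qquad
d_{j-1}-d_j\geq\frac{d_{j-1}^2}{4h}.
\]
The first implies $d_k\leq he^{-k/(2\sqrt h)}$. The second implies $1/d_j\geq1/d_{j-1}+1/(4h)$, and so $d_k\leq4h/(k+4)$.
\end{IEEEproof}

The proof does not bound the size of the graph, and we do not claim that (\ref{eq:dag}) is tight.

\section{Undirected and bidirected graphs}\label{sec:feedback}
Table~\ref{tab:summary} lists the results of this section for node adversaries. All schemes against node adversaries are built from the trees of Section~\ref{sec:examples}.

\begin{table}[t]
\caption{Smallest secrecy capacity of an $h$-connected graph with $r$ receivers and a $k$-node adversary}
\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccc}
\hline
Graph type & $k<h\leq2k$ & $h>2k$\\
\hline
Undirected & $(h-k)/r$ & $h/2-k+h/(2r)$\,$^{*}$\\
Bidirected & $2(h-k)/r$ & $h-2k+2k/r$\\
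\hline
\end{tabular}\\[3pt]
$^{*}$Exact if $h(r+1)$ is even, and within $1/(2r)$ otherwise.
\end{table}

An \emph{$(\alpha,\beta,\gamma)$-system} is a family of trees in $\G$, with repetition allowed, whose leaves are terminals and which has the following properties. Each edge lies in at most $\alpha$ trees. Each relay lies in at most $\beta$ trees. For each nonempty proper subset $Y$ of $\T$, at least $\gamma$ trees have leaves both inside and outside $Y$.

Give each tree $e$ a nonempty set $A_e$ of speakers within its leaf set $L_e$. The number of trees with a leaf in $Y$ and a speaker outside $Y$ is
\begin{equation}\label{eq:rho}
\rho(Y)=|\{e:L_e\cap Y\neq\emptyset\}|-|\{e:A_e\subseteq Y\}| .
\end{equation}
Let $w$ assign a nonnegative integer to each terminal, and write $w(Y)=\sum_{t\in Y}w(t)$. The speakers \emph{support} $w$ if $\rho(Y)\geq w(\T\setminus Y)$ for every nonempty $Y\subseteq\T$.

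\begin{lemma}\label{lem:trees}
Every $h$-connected undirected graph has a $(1,1,h)$-system.
\end{lemma}

\begin{lemma}\label{lem:speakers}
Consider an $(\alpha,\beta,\gamma)$-system.
\begin{enumerate}
\item If $w(\T\setminus\{t\})\leq\gamma$ for all $t\in\T$, then $w$ can be supported with at most two speakers per tree.
\item If $w$ can be supported with one speaker per tree, then so can the weight that puts all of $w(\T)$ on $S$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:code}
Suppose that an $(\alpha,\beta,\gamma)$-system supports $w$ with at most $s$ speakers per tree. Against a $k$-node adversary,
\[
\frac1\alpha\min\{w(S),\ w(\T)-sk\beta\}
\]
is a lower bound on $C_u$ if $s=1$, and on $C_b$ if $s=2$.
\end{lemma}

The proofs are in the Appendix.

\subsection{Undirected graphs}
We begin with edge adversaries, since the outer bound is needed for node adversaries as well. A \emph{fractional orientation} splits the unit capacity of each edge between its two directions. Let $\chi$ be the maximum, over fractional orientations, of the smallest mincut from $S$ to a receiver. This is the usual multicast capacity of an undirected graph, and it is the value of a linear program \cite{LLL}.

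\begin{theorem}\label{thm:edge}
Every connected undirected graph has $C_u=C_p=\chi-1$ against a $1$-edge adversary. More generally, $C_u=C_p=\chi-k$ against a $k$-edge adversary if the node pairs joined by at least $k$ edges form a connected graph on $\V$.
\end{theorem}

\begin{IEEEproof}
Number the nodes $1,\ldots,n$ so that each $i\geq2$ is joined by at least $k$ edges to some $\pi(i)<i$.

\textit{Making all communication public:} Take an $N$-round protocol that may use the public channel. Give the two ends of each edge an independent uniform key of $N$ symbols. Replace each transmission on that edge by a public announcement of its sum with a fresh key symbol. Let $F$ be the entire public transcript. In this proof, let $X_v$ consist of $Q_v$, the keys at $v$, and $\W$ if $v=S$. For $i\geq2$, let $Z_i$ be the keys of $k$ edges between $i$ and $\pi(i)$.

Each of $X_i$ and $X_{\pi(i)}$ determines $Z_i$, and $H(Z_i)=kN$. The padded symbols are uniform and independent of the original execution. So $(F,Z_i)$ reveals about that execution only its public messages and the traffic on $k$ edges. Thus
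\begin{equation}\label{eq:pub}
I(\W;F,Z_i)=0,\qquad H(\W|F,X_t)=0\ \ (t\in\T).
\end{equation}

\textit{Weights on cuts:} By the minimax theorem, there is a random set $B\subseteq\V\setminus\{S\}$, always containing a receiver, such that
\[
\chi=\sum_{uv\in\mathcal E}\max\{y(u,v),y(v,u)\},
\]
where $y(u,v)=\Pr[u\notin B,\ v\in B]$. Put $p(v)=\Pr[v\in B]$. Let $\lambda$ be the law of $B$ plus the law of the set $\{v:p(v)\leq\xi\}$, where $\xi$ is uniform on $[0,1)$. The latter set always contains $S$.

So $\lambda$ has total weight $2$, and all its sets contain a terminal. The sets containing any given node have weight exactly $1$. Since $y(v,u)-y(u,v)=p(u)-p(v)$, we also have
\begin{equation}\label{eq:edgeweight}
\lambda\{B:u\notin B,\ v\in B\}=\max\{y(u,v),y(v,u)\}.
\end{equation}
Let $\mu_i$ be the weight of the sets whose smallest node is $i$. Then $\sum_{i\geq2}\mu_i=1$. For a random variable $O$, define
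\[
J(O)=\sum_B\lambda_BH(X_B|O)-H(X_\V|O)-\sum_{i\geq2}\mu_iH(Z_i|O).
\]

\textit{$J$ is nonnegative:} Put $g_i=H(X_i|X_{1:i-1},O)$. If the smallest node of $B$ is $i$, the chain rule gives
\[
H(X_B|O)\geq\sum_{l\in B}g_l+I(X_i;X_{1:i-1}|O).
\]
For $i\geq2$, the last term is at least $H(Z_i|O)$. Multiply by $\lambda_B$ and sum. The $g_l$ add up to $H(X_\V|O)$, so $J(O)\geq0$.

\textit{Announcements do not increase $J$:} Let $f$ be a function of $(X_v,O)$ for some node $v$. Put $\eta=H(f|O)$, $b_B=I(f;X_B|O)$ and $z_i=I(f;Z_i|O)$. All $b_B$ and $z_i$ lie in $[0,\eta]$, and
\[
J(O)-J(O,f)=\sum_B\lambda_Bb_B-\eta-\sum_{i\geq2}\mu_iz_i .
\]
We claim that for every $\theta\in[0,\eta)$,
\begin{equation}\label{eq:level}
\lambda\{B:b_B>\theta\}\geq1+\sum_{i\geq 2:\,z_i>\theta}\mu_i .
\end{equation}
If no $z_i$ exceeds $\theta$, count the sets containing $v$, for which $b_B=\eta$. Otherwise, let $i_0$ be the smallest index with $z_{i_0}>\theta$. The sets containing $\pi(i_0)$ have weight $1$ and satisfy $b_B\geq z_{i_0}>\theta$. The sets whose smallest node $i$ has $z_i>\theta$ also satisfy $b_B>\theta$. These two families are disjoint because $\pi(i_0)<i_0$. This proves (\ref{eq:level}). Integrating over $\theta$ gives $J(O,f)\leq J(O)$.

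\textit{Outer bound:} We now have
\begin{align*}
H(\W)&\stackrel{(a)}=J(F)-J(F,\W)\\
&\stackrel{(b)}\leq J(\emptyset)\stackrel{(c)}=N(\chi-k).
\end{align*}
Step (a) follows from (\ref{eq:pub}), as $\lambda$ has weight $2$ and each of its sets contains a terminal. Step (b) uses the two properties of $J$ just proved. In (c), $\W$ and the $Q_v$ cancel between the first two terms of $J$, and the key of edge $uv$ remains with coefficient (\ref{eq:edgeweight}).

\textit{Achievability:} Choose an optimal orientation with common denominator $\alpha$. One step of $\alpha$ rounds then provides a directed graph with mincut at least $\alpha\chi$ to each receiver. Unfold $L$ steps in time, with unlimited memory at the nodes, as in \cite{ACLY}. In a finite cut of the unfolded graph, the set of nodes on the source side can only grow with time. It is therefore unchanged in at least $L-n$ steps, each of which contributes at least $\alpha\chi$ to the cut. The adversary sees at most $k\alpha L$ symbols. By \cite{CY}, we can send $\alpha\chi(L-n)-k\alpha L$ secret symbols in $\alpha L$ rounds whenever this number is positive. Let $L\to\infty$.
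\end{IEEEproof}

Some condition is needed for $k\geq2$. The complete graph on four terminals has $\chi=2$, yet serving its receivers one at a time achieves rate $1/3$ against two tapped edges.

\begin{theorem}\label{thm:undirected}
Let $h>k$. Against a $k$-node adversary, every $h$-connected graph with $r$ receivers satisfies
\[
C_u\geq\begin{cases}(h-k)/r,&h\leq2k,\\ h/2-k+h/(2r),&h>2k.\end{cases}
\]
If $h\leq2k$ or $h(r+1)$ is even, some such graph has both $C_u$ and $C_p$ equal to this bound. In the remaining case, some such graph has $C_p$ at most $1/(2r)$ above it.
\end{theorem}

\begin{IEEEproof}
\textit{Outer bound:} We first build a graph $\mathcal H$ on $q=r+1$ terminals, placed at positions $0,\ldots,q-1$ of a ring. The source is at position $\lfloor q/2\rfloor$.
\begin{itemize}
\item If $h\leq2k$, one hop of the ring has $h-k$ parallel edges and each other hop has $k$. Every cut crosses at least two hops, so it has at least $h$ edges. There are $rk+h-k$ edges in total.
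\item If $h>2k$, every hop has $\lfloor h/2\rfloor\geq k$ edges. For odd $h$, add the chords $\{i,i+\lfloor q/2\rfloor\}$ for $0\leq i<\lceil q/2\rceil$. These cover every position, so a cut into two arcs contains a chord. Every other cut crosses at least four hops. Again every cut has at least $h$ edges. Each receiver has degree $h$, and there are $\lceil hq/2\rceil$ edges in total.
\end{itemize}
An optimal orientation gives every receiver incoming capacity at least $\chi$. Hence $r\chi$ is at most the number of edges. By Theorem~\ref{thm:edge}, $\mathcal H$ obeys the stated upper bounds on $C_p$ against a $k$-edge adversary.

Now subdivide each edge of $\mathcal H$ by two relays, and join every two relays that are adjacent to the same terminal. Edge-disjoint paths of $\mathcal H$ become paths that bypass intermediate terminals and share no internal node. So the new graph is $h$-connected. If each terminal simulates its adjacent relays, a protocol secure against $k$ nodes becomes a protocol on $\mathcal H$ secure against $k$ edges. The upper bounds carry over.

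\textit{Achievability for $h\leq2k$:} The $h$ disjoint paths to one receiver support secrecy rate $h-k$, since $k$ relays meet at most $k$ of them. Send $\W$ to each receiver in turn with fresh randomness. Given $\W$, the adversary's $r$ observations are independent, and their laws do not depend on $\W$. This achieves $(h-k)/r$.

\textit{Achievability for $h>2k$:} Repeat each tree of Lemma~\ref{lem:trees} $r$ times to get an $(r,r,rh)$-system. By Lemma~\ref{lem:speakers}, the weight $w\equiv h$ can be supported with at most two speakers per tree. Replace each tree by two copies with one speaker each, using all of its speakers. This does not decrease $\rho$, and now $\alpha=\beta=2r$. The second part of Lemma~\ref{lem:speakers} moves the total weight $h(r+1)$ to $S$. Lemma~\ref{lem:code} with $s=1$ gives rate $(h(r+1)-2rk)/(2r)$.
\end{IEEEproof}

\subsection{Bidirected graphs}
\begin{theorem}\label{thm:bidirected}
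Let $h>k$ and $r\geq1$. Against a $k$-node adversary, the minimum of $C_b$ over $h$-connected graphs with $r$ receivers is (\ref{eq:main}). That is, it equals $2(h-k)/r$ if $h\leq2k$, and $h-2k+2k/r$ if $h>2k$.
\end{theorem}

\begin{IEEEproof}
\textit{Outer bound:} Use the graphs from Theorem~\ref{thm:undirected}. For $h\leq2k$, apply (\ref{eq:compare}). For $h>2k$, the same simulation gives a protocol on the bidirected version of $\mathcal H$. Its receivers form a chain as in Section~\ref{sec:examples}, so (\ref{eq:chain}) applies.

\textit{Achievability for $h>2k$:} Take the $(r,r,rh)$-system above. Give each receiver weight $2k$, and put $w(S)=rh-2k(r-1)$. Every terminal has weight at least $2k$, and $w(\T)=rh+2k$. So Lemma~\ref{lem:speakers} supports $w$ with at most two speakers per tree. Since $w(\T)-2kr=w(S)$, Lemma~\ref{lem:code} gives rate $w(S)/r=h-2k+2k/r$.

\textit{Achievability for $h\leq2k$:} Fix a receiver $t$. Use its $h$ paths as trees, with both ends speaking and $w(S)=w(t)=h$. The other receivers only forward symbols and cannot be tapped, so Lemma~\ref{lem:code} applies with terminal set $\{S,t\}$ and $\alpha=\beta=1$. It gives rate $\min\{h,2h-2k\}=2(h-k)$. Serve the receivers in turn as before.
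\end{IEEEproof}

\begin{corollary}\label{cor:gain}
For every $k$, there is a directed acyclic graph whose secrecy capacity against a $k$-node adversary is at most $4k\,e^{-\sqrt{k/12}}$, while $C_u\geq k/2$ and $C_b\geq k$. All three versions have mincut $3k$ to each receiver.
\end{corollary}

\begin{IEEEproof}
Take $h=3k$ and $\epsilon=k\,e^{-\sqrt{k/12}}$ in Theorem~\ref{thm:dag}, and apply Theorems~\ref{thm:undirected} and~\ref{thm:bidirected}. The source has exactly $h$ edges.
\end{IEEEproof}

The scheme also applies when some relays can carry much more traffic than others. Let $\kappa_j$ be the smallest edge mincut from $S$ to a receiver that can result from deleting at most $j$ relays.

\begin{corollary}
For every graph and every integer $j\geq0$, the capacity against a $k$-node adversary satisfies
\[
\Big(1-\frac{2k}{j+1}\Big)\kappa_j\leq C_b\leq2\kappa_k .
\]
In particular, $\kappa_{4k}/2\leq C_b\leq2\kappa_k$.
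\end{corollary}

\begin{IEEEproof}
The upper bound is the usual cut-set argument. By the crypto inequality \cite{JVY}, the traffic across a cut between $S$ and a receiver determines $\W$. For a suitable cut and $k$ tapped relays, at most $2N\kappa_k$ symbols of this traffic are hidden.

For the lower bound, assume $\kappa=\kappa_j\geq1$. Replace each relay by $\kappa$ clones, and let each terminal be its own only clone. Replace each edge by $j+1$ new relays, each adjacent to all clones of both ends. Deleting fewer than $(j+1)\kappa$ relays removes all clones of at most $j$ original relays, and all replacements of fewer than $\kappa$ edges. So it leaves every receiver connected to $S$. As no two terminals are adjacent, Menger's theorem shows that the new graph is $(j+1)\kappa$-connected.

Project each tree given by Lemma~\ref{lem:trees} back to $\G$, and keep a subtree of the image with the same leaves. The result is a $(j+1,\kappa,(j+1)\kappa)$-system. Apply Lemmas~\ref{lem:speakers} and~\ref{lem:code} with weight $(j+1)\kappa$ at $S$ and zero elsewhere.
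\end{IEEEproof}

\appendix
\subsection{Proof of Lemma~\ref{lem:trees}}
Deleting fewer than $h$ edges and relays in total leaves every receiver connected to $S$. By Menger's theorem, every two terminals are joined by $h$ disjoint paths. Apply the reduction of \cite{HO}, discarding loops, until no two relays are adjacent. The remaining relays stand for pairwise disjoint connected sets of original relays.

For each remaining relay adjacent to at least two terminals, take a spanning tree of its set. Add one edge to each of these terminals, and prune leaves that are relays. Also take each edge between two terminals as a tree. No two of these trees share an edge or a relay.

Let $Y$ be a nonempty proper subset of $\T$. The reduced graph has $h$ disjoint paths from a terminal in $Y$ to a terminal outside $Y$. Each passes from $Y$ to $\T\setminus Y$ through a single edge or a single relay. These give $h$ distinct trees with leaves on both sides.

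\subsection{Proof of Lemma~\ref{lem:speakers}}
\paragraph*{Two speakers} The choice $A_e=L_e$ supports $w$. Among supporting choices, take one with the fewest speakers in total. Put $\phi(Y)=\rho(Y)-w(\T\setminus Y)$, which is a nonnegative integer for every nonempty $Y$.

Suppose that some $A_e$ contains three terminals $t_1,t_2,t_3$. Removing $t_i$ from $A_e$ lowers $\rho(Y)$ by one if $A_e\setminus Y=\{t_i\}$, and otherwise leaves it unchanged. By minimality, for $i=1,2$ there is a set $Y_i$ with $\phi(Y_i)=0$ and $A_e\setminus Y_i=\{t_i\}$.

Each tree contributes a submodular function of $Y$ to (\ref{eq:rho}). For the tree $e$, the submodular inequality on $Y_1,Y_2$ has slack at least one. This is because $A_e$ is contained in $Y_1\cup Y_2$ but in neither $Y_1$ nor $Y_2$. Hence
\[
\phi(Y_1\cup Y_2)+\phi(Y_1\cap Y_2)\leq\phi(Y_1)+\phi(Y_2)-1<0 .
\]
Both sets on the left contain $t_3$, which is a contradiction.

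\paragraph*{Moving weight to the source} Suppose that each tree has one speaker and that $w(t)>0$ for some $t\neq S$. Draw an arc from the speaker of each tree to each of its other leaves. Let $D$ be the set of terminals reachable from $t$. If $D\neq\T$, then $\rho(\T\setminus D)=0<w(D)$, which is impossible.

So there is a simple path from $t$ to $S$. Its arcs come from distinct trees. In each of these trees, make the head of the arc the new speaker. Then $t$ speaks in one tree fewer, $S$ speaks in one more, and all other counts are unchanged. By (\ref{eq:rho}), $\rho(Y)$ changes by $\mathbf 1[t\in Y]-\mathbf 1[S\in Y]$. Moving one unit of weight from $t$ to $S$ changes $w(\T\setminus Y)$ by the same amount. Repeat until all weight is on $S$.

\subsection{Proof of Lemma~\ref{lem:code}}
\paragraph*{Sharing the inputs} In one \emph{step}, every tree delivers the sum of its speakers' symbols to its leaves, as in Section~\ref{sec:examples}. A step costs $\alpha$ rounds, undirected if $s=1$ and bidirected if $s=2$. Let each terminal $t$ hold $nw(t)$ input symbols. We show that $L=n+r$ steps let every terminal learn all inputs.

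Build an acyclic graph with nodes $(t,\tau)$ for $t\in\T$ and $0\leq\tau\leq L$. Join $(t,\tau-1)$ to $(t,\tau)$ with unlimited capacity. For each tree $e$ and step $\tau\geq1$, add one unit edge. With unlimited capacity, its tail is fed by $(a,\tau-1)$ for all $a\in A_e$, and its head feeds $(t,\tau)$ for all $t\in L_e$. Finally, add a virtual source with $nw(t)$ unit edges to each $(t,0)$.

Consider a finite cut between the virtual source and some $(t^*,L)$. Let $Y_\tau$ be the set of terminals $t$ for which $(t,\tau)$ is on the sink side. Then $Y_0\supseteq Y_1\supseteq\cdots\supseteq Y_L\ni t^*$, so $Y_{\tau-1}=Y_\tau$ for at least $n$ steps. Each such step contributes at least
\[
\rho(Y_\tau)\geq w(\T\setminus Y_\tau)\geq w(\T\setminus Y_0)
\]
to the cut. The edges of the virtual source contribute $nw(Y_0)$. The cut therefore has value at least $nw(\T)$.

By \cite{LYC}, a linear code delivers $nw(\T)$ symbols to every $(t^*,L)$. After a change of basis, these symbols are the values on the edges of the virtual source, which we identify with the vector $\mathbf x$ of inputs. The value on the unit edge of a tree is a sum of linear functions, one known to each speaker. So the code can be run in $L$ steps.

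\paragraph*{Secrecy} A set $A$ of at most $k$ relays lies in at most $k\beta$ trees. Its view is thus a function of $\mathbf M_A\mathbf x$, for a matrix $\mathbf M_A$ with at most $sk\beta L$ rows. We may assume that the claimed rate is positive. For large $n$, so is
\[
\ell=\min\{nw(S),\ nw(\T)-sk\beta L\}.
\]
Over a large field, there is a matrix $\mathbf B$ whose $\ell$ rows are independent modulo the row space of every $\mathbf M_A$. Indeed, each successive row need only avoid finitely many proper subspaces. For uniform $\mathbf x$, the vector $\mathbf B\mathbf x$ is then uniform and independent of $\mathbf M_A\mathbf x$.

Run the code on blocks $\mathbf x_0,\ldots,\mathbf x_m$. For $b\geq1$, the source sets $\ell$ of its inputs in block $b$ to $\W_b+\mathbf B\mathbf x_{b-1}$, where $\W_b$ is the $b$th part of the message. All other inputs are fresh and uniform. Every receiver learns all the blocks, and hence the message.

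Fix the message and the set $A$. We show by induction that $\mathbf x_b$ is uniform and independent of $(\mathbf M_A\mathbf x_{b'})_{b'<b}$. This holds for $b=0$. If it holds for $b$, then $\mathbf B\mathbf x_b$ is uniform and independent of $(\mathbf M_A\mathbf x_{b'})_{b'\leq b}$, so it holds for $b+1$. The law of the adversary's view therefore does not depend on the message.

The rate is $m\ell/((m+1)\alpha L)$. Letting $m$ and $n$ grow proves the lemma.

\end{document}
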